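\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Ls}{\mathscr L}
\newcommand{\Rs}{\mathscr R}
\newcommand{\A}{\mathcal A}
\newcommand{\Asos}{\mathcal A_{\mathrm{sos}}}
\newcommand{\Ars}{\mathcal A_{\mathrm{rs}}}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\vv}{\mathbf v}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\s}{\mathbf s}
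\newcommand{\y}{\mathbf y}
\newcommand{\cc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\curv}{curv}

\title{Certifying Non-Convex Generalized Linear Models in High Dimensions:\\ A replica formula for the sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-convex generalized linear models with Gaussian data, Gordon's inequality bounds the training objective from below by the replica-symmetric formula, and Vilucchio et al.\ showed that message passing attains this bound under the replicon condition. The bound is a statement about the ensemble. It gives no proof of optimality for the dataset at hand. We determine exactly how much the sum-of-squares hierarchy can prove about that dataset. When samples and dimension grow proportionally, the value of the hierarchy at large constant degree converges to an explicit low-dimensional formula. This holds for general non-convex losses and regularizers, teacher distributions and output channels, with no replicon or weak convexity assumption. The formula imposes Gordon's constraint twice, once on a mean and once on a variance. The matching construction uses approximate message passing whether or not it converges, by turning its oscillations into variance. As consequences, (i) no constant level certifies more than the replica-symmetric value, (ii) a curvature test exhibits a gap even when that value is exact, notably for the Tukey and Cauchy losses, and (iii) we obtain the sharp threshold at which the hierarchy recovers a binary signal. Finally, any efficient certificate that beats the formula would solve a noisy non-Gaussian component analysis problem with linearly many samples.
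\end{abstract}

\section{Introduction}

A convex learning problem comes with a proof of optimality for its solution, supplied by duality. A non-convex one does not, and even an algorithm that finds the global minimizer may have no way of showing that it has done so. This paper measures that loss exactly for Generalized Linear Models (GLMs) in high dimension.

Let $X\in\RR^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, let $\tilde\w\in\RR^d$ be a teacher vector, and let the labels $y_\mu$ be generated from $\s=X\tilde\w$. For a loss $\Ls$, a regularizer $\Rs$ and $0<b<\infty$, write $\z=X\w$ and set
\begin{equation}\label{eq:risk}
\A_d(\w)=\frac1d\Big[\sum_{\mu=1}^n\Ls(y_\mu,z_\mu)+\sum_{i=1}^d\Rs(\tilde w_i,w_i)\Big],\qquad
\A_d^\star=\min_{\|\w\|^2\le bd}\A_d(\w).
\end{equation}
For an actual estimator, $\Rs$ does not depend on its first argument. We allow the dependence in order to track the estimation error.

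Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala \cite{VDPGK} studied $\A_d^\star$ without convexity. They bound it from below with the Gaussian min-max theorem, and they attain the bound with Approximate Message Passing (AMP) under a weak convexity assumption and the replicon condition. In that regime the formulas look like those of a convex problem. Is the problem then convex in disguise, in the sense that some tractable relaxation is tight? And what is the best lower bound on $\A_d^\star$ that can be verified from the data, inside or outside that regime?

We answer these questions for the sum-of-squares (SoS) hierarchy \cite{Las,Par}, the standard sequence of increasingly strong convex relaxations. Our main theorem identifies a number $\Asos$ such that no constant level certifies more than $\Asos+o(1)$, while sufficiently high constant levels come arbitrarily close to it. The replica-symmetric problem assigns a value to each coordinate, subject to one constraint. The problem defining $\Asos$ assigns a mean and a variance to each coordinate, subject to one constraint for each.

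The formula needs no stability condition, and in particular it holds where the true minimum breaks replica symmetry. When the replicon condition fails, the AMP iterates need not converge, but their time average still has a limiting description. We show that the fluctuations around that average satisfy the constraint on variances, and that the hierarchy cannot rule out any fluctuations that satisfy this constraint.

\subsection{Further related works}

\paragraph{Non-convex empirical risk ---}
Beyond \cite{VDPGK}, Montanari and Saeed \cite{MS} control local minima by the Kac--Rice method, and Bosch \cite{Bos} extends Gordon's inequality to matrix variables. A formula for the free energy of the spherical perceptron is given in \cite{OAI}. Montanari and Zhou bound the possible laws of projections of Gaussian data \cite{MZ22} and characterize the laws reached by two-stage AMP \cite{MZ26}. These works concern the true optimum or search algorithms. Our correlation recursion for AMP is that of Bolthausen \cite{Bol}, also used in \cite{VDPGK}.

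\paragraph{Certification ---}
For the Sherrington--Kirkpatrick model, Bandeira, Kunisky and Wein \cite{BKW} gave a reduction indicating that the spectral bound is the best efficient certificate. Ghosh et al.\ \cite{GJJPR}, building on \cite{MRX}, proved that SoS does not improve on it. We borrow from these papers the idea of hiding a solution in a subspace of small linear dimension. There the subspace is an eigenspace and the answer is a spectral edge. Here the subspace is affine, it is built by AMP, and the answer depends on the whole loss, regularizer and channel. Replica predictions for the basic semidefinite relaxation of synchronization problems appear in \cite{JMR}. We know of no earlier determination of the value of the hierarchy for GLMs with a teacher at a finite ratio $n/d$.

\paragraph{Sum-of-squares techniques ---}
Our reduction to small covariance is a version of conditioning and reweighting \cite{BRS,BKS}. Our pseudo-expectations come from pseudo-calibration \cite{BHKKMP}. Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP} proved an SoS lower bound for non-Gaussian component analysis with one hidden law, for more samples and higher degree than we need. We need a hidden law that varies from sample to sample, so we prove that version in Appendix~\ref{app:cube}. Testing a moment matrix against low-degree matrix polynomials, as we do there, goes back to \cite{HKPRSS}.

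\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. ``W.h.p.'' means with probability tending to one. An array \emph{converges empirically} if the empirical law of its rows converges in every Wasserstein distance, in probability. A function is pseudo-Lipschitz of order $p$ if $|f(x)-f(x')|\le C(1+\|x\|+\|x'\|)^{p-1}\|x-x'\|$. Constants $C$ do not depend on the dimension.

\section{Statement of Main Result}

\begin{assumption}[Data]\label{ass:data}
We have $n/d\to\alpha\in(0,\infty)$. The teacher is deterministic, $\|\tilde\w\|^2=d$, and its coordinates converge empirically to a random variable $\tilde w$. Given $X$, the labels are independent with $y_\mu\sim P_{\rm out}(\cdot\mid s_\mu)$ for a fixed kernel $P_{\rm out}$. We write $(s,y)$ for a copy of $(s_1,y_1)$ and assume that $y$ has all moments finite.
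\end{assumption}

\begin{assumption}[Growth]\label{ass:growth}
For some $p_L\ge2$ and $c>0$, $\Ls$ is pseudo-Lipschitz of order $p_L$ and
$\Ls(y,z)\ge c|z|^{p_L}-C(1+|y|^{p_L}+z^2)$. The same holds for $\Rs$ with an exponent $p_R\ge2$.
\end{assumption}

For exponent $2$ the inequality is automatic. The assumption thus covers the Tukey and Cauchy losses, Lipschitz non-convex penalties and negative ridge regularization. It also covers $(y^2-z^2)^2$ and $(w^2-1)^2$.

Let $\mathcal M_r$ be the set of polynomials $\sigma_0+(bd-\|\w\|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both summands have degree at most $r$. Note that $\mathcal M_r\mathcal M_{r'}\subset\mathcal M_{r+r'}$.

\begin{definition}[The hierarchy]\label{def:sos}
A \emph{pseudo-expectation of level $D\ge2$} is a linear functional $\pE$ on polynomials in $\w$ of degree at most $2D$ that is non-negative on $\mathcal M_{2D}$ and has $\pE1=1$. For $f:\RR\to\RR$ and a linear form $z=z(\w)$, put
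\[
\pE_*f(z)=\sup\sum_\ell\pE\big[q_\ell\,p_\ell(z)\big].
\]
The supremum is over finite families $q_\ell\in\mathcal M_D$ with $\sum_\ell q_\ell=1$ and univariate polynomials $p_\ell\le f$ of degree at most $D$. The value of level $D$ is
\[
\A_{d,D}=\min_{\pE}\frac1d\Big[\sum_\mu\pE_*\Ls(y_\mu,z_\mu)+\sum_i\pE_*\Rs(\tilde w_i,w_i)\Big].
\]
\end{definition}

Non-negative univariate polynomials are sums of squares, so $\pE_*f=\pE f$ when $f$ is a polynomial of degree at most $D$. For polynomial $\Ls$ and $\Rs$ of such degree, $\A_{d,D}$ is therefore the usual Lasserre relaxation, a semidefinite program of size $d^{O(D)}$. For other functions, the definition allows a case distinction followed by a polynomial lower bound in each case. Always $\A_{d,D}\le\A_{d,D+1}\le\A_d^\star$.

We now describe the limit. An \emph{input configuration} consists of independent variables $\tilde w$ and $g\sim\mathcal N(0,1)$, a $\sigma$-field $\mathcal F$ for which both are measurable, and a variable $W\in L^{p_R}$. An \emph{output configuration} consists of independent $(s,y)$ and $h\sim\mathcal N(0,1)$, a $\sigma$-field $\mathcal F'$ for which they are measurable, and $Z\in L^{p_L}$. We write
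\[
\bar W=\E[W\mid\mathcal F],\quad A=\sqrt{\Var(W\mid\mathcal F)},\qquad
\bar Z=\E[Z\mid\mathcal F'],\quad B=\sqrt{\Var(Z\mid\mathcal F')},
\]
and $m=\E[\tilde w\bar W]$, $\sigma=\|\bar W-m\tilde w\|_2$, $u=\|A\|_2$.

\begin{definition}[Admissible pairs]
A pair of configurations is \emph{admissible} if
\begin{align}
\E W^2&\le b,\tag{C0}\label{C0}\\
\sqrt\alpha\,\|\bar Z-ms-\sigma h\|_2&\le\E[g\bar W],\tag{C1}\label{C1}\\
\sqrt\alpha\,\|B-u\|_2&\le\E A.\tag{C2}\label{C2}
\end{align}
Its \emph{cost} is $\alpha\E\Ls(y,Z)+\E\Rs(\tilde w,W)$. Let $\Asos$ be the infimum of the cost over admissible pairs, and $\Ars$ the infimum over admissible pairs with $A=B=0$.
\end{definition}

The number $\Ars$ is the replica-symmetric value given by Gordon's inequality. By weak duality it is at least the sup-inf expression derived in \cite[Section~6]{VDPGK}. By Corollary~\ref{cor:barrier} below, the two agree whenever that expression is the limit of $\A_d^\star$.

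\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:growth}, for every $\eps>0$:
\begin{enumerate}
\item For every $D$, w.h.p.\ $\A_{d,D}\le\Asos+\eps$.
\item There is $D_\eps$ such that, for every $D\ge D_\eps$, w.h.p.\ $\A_{d,D}\ge\Asos-\eps$.
\item Let $\Asos(t)$ be the value obtained with the regularizer $\Rs+t(w-\tilde w)^2$, and suppose that it is differentiable at $0$. For all large $D$, w.h.p.\ every optimal $\pE$ satisfies
$\big|\frac1d\pE\|\w-\tilde\w\|^2-\Asos'(0)\big|\le\eps$.
\end{enumerate}
\end{theorem}

Like the replica formula, $\Asos$ reduces to finitely many order parameters. For $f:\RR\to\RR$, let $\bar f(x,a)$ be the infimum of $\int f\,d\nu$ over finitely supported laws $\nu$ with mean $x$ and standard deviation $a$. Apply this to the second arguments of $\Ls$ and $\Rs$, and set
\begin{align*}
\mathcal E={}&\nu m+\kappa\tau-\eta(m^2+\sigma^2)-\gamma\tau^2+\kappa'\theta-\eta'u^2-\gamma'\theta^2\\
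&+\E\inf_{w\in\RR,\,a\ge0}\big[\bar\Rs(\tilde w;w,a)-(\nu\tilde w+\kappa g)w+\eta w^2-\kappa'a+\eta'a^2\big]\\
&+\alpha\,\E\inf_{z\in\RR,\,\beta\ge0}\big[\bar\Ls(y;z,\beta)+\gamma(z-ms-\sigma h)^2+\gamma'(\beta-u)^2\big].
\end{align*}
The last two terms are two-variable versions of the Moreau envelopes in \cite{VDPGK}.

\begin{proposition}[Scalar form]\label{prop:scalar}
We have
\[
\Asos=\inf_{\substack{m\in\RR,\ \sigma,\tau,u,\theta\ge0\\ m^2+\sigma^2+u^2\le b}}\ \ \sup_{\substack{\nu,\kappa,\eta,\kappa',\eta'\in\RR\\ \gamma,\gamma'\ge0}}\mathcal E .
\]
\end{proposition}

\section{Applications of the Main Result}

The three corollaries below are proved in Appendix~\ref{app:applications}.

\subsection{Replica Symmetry as a Barrier to Certification}

\begin{corollary}\label{cor:barrier}
For every $D$ and $\eps>0$, w.h.p.\ $\A_{d,D}-\eps\le\Ars\le\A_d^\star+\eps$.
\end{corollary}

Thus the hierarchy can be asymptotically tight only if the replica-symmetric formula is exact. Any amount by which the true minimum exceeds that formula is an integrality gap at every constant level.

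\subsection{A Gap Inside the Replica-Symmetric Phase}

Define the \emph{global curvature} of $f$ at $x$ by
\[
\curv_f(x)=\sup\{c:\ \exists\,\ell\in\RR\ \ \forall t\in\RR,\ f(x+t)\ge f(x)+\ell t+ct^2/2\},\qquad\sup\emptyset=-\infty .
\]
It is at most $f''(x)$ when the latter exists. The replicon condition involves second derivatives, whereas certification is sensitive to global curvatures.

\begin{corollary}\label{cor:gap}
Suppose that $\Ars$ is attained at $(W,Z)$ with $\E W^2<b$. If bounded variables $A,B\ge0$, defined jointly with $W$ and $Z$ respectively, satisfy \eqref{C2} and
\[
\alpha\,\E\big[\curv_{\Ls(y,\cdot)}(Z)\,B^2\big]+\E\big[\curv_{\Rs(\tilde w,\cdot)}(W)\,A^2\big]<0,
\]
then $\Asos<\Ars$. For $\Rs=\lambda w^2/2$ this holds if $\lambda<-\alpha\E\curv_{\Ls(y,\cdot)}(Z)$. For the bounded Tukey loss or the Cauchy loss with $\Rs=0$, it holds as soon as $\Ars>0$.
\end{corollary}

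The corollary applies whether or not the replicon condition holds. In robust regression, AMP may therefore reach the global minimum while every constant level of the hierarchy stays a fixed distance below it.

\subsection{The Recovery Threshold for Binary Signals}

Let $\tilde\w\in\{\pm1\}^d$, $y=s$, $\Ls=(y-z)^2$, $\Rs=(w^2-1)^2$ and $b\ge1$. The global minimizer is almost surely $\tilde\w$, for every $\alpha>0$. The linear programming relaxation has threshold $1/2$ \cite{DT}. Let $\alpha_c$ be the supremum of those $\alpha$ for which some non-zero random variable $\Delta\in[0,2]$, coupled with $g\sim\mathcal N(0,1)$, satisfies
\begin{equation}\label{eq:binary}
\alpha\,\E\Delta^2\le(\E g\Delta)^2,\qquad
\alpha\,\E[\Delta(2-\Delta)]\le\big(\E\sqrt{\Delta(2-\Delta)}\big)^2 .
\end{equation}

\begin{corollary}\label{cor:binary}
We have $0.42<\alpha_c<1/2$. If $\alpha>\alpha_c$, then for every $\eps>0$ and all large $D$, w.h.p.\ every optimal $\pE$ has $\pE\|\w-\tilde\w\|^2\le\eps d$. If $\alpha<\alpha_c$, there is $e_0>0$ such that, for every $D\ge4$ and $\eps>0$, w.h.p.\ some $\pE$ of level $D$ has $\pE\A_d\le\eps$ and $\pE\|\w-\tilde\w\|^2\ge e_0d$.
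\end{corollary}

\subsection{General Efficient Certificates}

Fix finitely many centered laws $\nu_\iota$ of variance one and a constant $C$. In the \emph{hidden direction problem} one observes $Ck$ independent samples in $\RR^k$ for each $\iota$. Under the null, all samples are standard Gaussian. Under the alternative, a common vector $\cc$ is drawn uniformly from $\{\pm1\}^k$, and the samples of group $\iota$ have law $\nu_\iota$ along $\cc/\sqrt k$ and an independent standard Gaussian component on $\cc^\perp$. This is non-Gaussian component analysis with labels. For laws smoothed by Gaussian noise, non-Gaussian component analysis is conjectured to be hard at linear sample size; see \cite{DKS,DKPP}.

\begin{theorem}\label{thm:reduction}
Let $\Rs$ not depend on $\tilde w$, and let $\eps_0>0$. Suppose that an algorithm returns a lower bound on $\A_d^\star$ for every input $(X,\y)$, and that under Assumption~\ref{ass:data} it returns at least $\Asos+\eps_0$ w.h.p. Then some hidden direction problem, with each $\nu_\iota$ the convolution of a compactly supported law and a non-degenerate Gaussian, can be solved with error probability at most $1/10$ for large $k$. The test uses one call to the algorithm, in dimension $d=O(k)$, and polynomially many real operations.
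\end{theorem}

Sampling a dataset from the model and evaluating a fixed function count as operations here. The reduction is unconditional. If the hardness conjecture holds for these labelled problems, then for polynomial losses and regularizers $\Asos$ is the exact limit of polynomial-time certification. No other result of this paper depends on that conjecture.

\section{Outline of Proof}

For a mean $\w$ and a covariance $\Sigma\succeq0$, set $a_i=\Sigma_{ii}^{1/2}$, $\beta_\mu=(X\Sigma X^\top)_{\mu\mu}^{1/2}$ and
\[
\mathcal C(\w,\Sigma)=\frac1d\Big[\sum_\mu\bar\Ls(y_\mu;(X\w)_\mu,\beta_\mu)+\sum_i\bar\Rs(\tilde w_i;w_i,a_i)\Big].
\]
The first step bounds this quantity when no direction carries a macroscopic part of the variance.

\begin{proposition}\label{prop:lower}
For every $\eps>0$ there is $\delta>0$ such that, w.h.p., $\mathcal C(\w,\Sigma)\ge\Asos-\eps$ for all $(\w,\Sigma)$ with $\|\w\|^2+\tr\Sigma\le bd$ and $\|\Sigma\|\le\delta d$. Also, w.h.p.\ $\A_d^\star\ge\Ars-\eps$.
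\end{proposition}

A pseudo-expectation of high level splits into pieces, most of which have such a covariance. This gives part~2 of Theorem~\ref{thm:main}.

For part~1 we start from an admissible pair. A time average of AMP iterates gives a point $\bar\w$ and, for each of the $N=d+n$ coordinates of $(\bar\w,X\bar\w)$, a law for the fluctuation around it. The variances of these laws satisfy \eqref{C2}. A second, linear, AMP turns \eqref{C2} into a subspace of dimension $k=\lfloor\delta d\rfloor$ whose vectors have these variances on average over groups of coordinates. By rotational invariance, the subspace is close to the range of an $N\times k$ Gaussian matrix with rescaled rows. It remains to show that the hierarchy believes this range to contain a vector with the prescribed, non-Gaussian, coordinates.

To state this, let $\nu_1,\dots,\nu_N$ be laws on $[-M,M]$ with mean $0$ and variance $1$. Under the \emph{planted law} $\E_{\rm pl}$, $\cc$ is uniform on $\{\pm1\}^k$. Given $\cc$, the rows of $G\in\RR^{N\times k}$ are independent, and row $j$ has law $\nu_j$ along $\cc/\sqrt k$ and an independent standard Gaussian component on $\cc^\perp$. The vector $\cc'$ is obtained by flipping each coordinate of $\cc$ independently with probability $1/\log k$.

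\begin{proposition}\label{prop:cube}
Fix $M,D,C_0$, and let $k\le N\le Mk$. Let $G$ be standard Gaussian. There is a linear functional $\Lambda=\Lambda_G$ on functions on $\{\pm1\}^k$ such that, uniformly in the laws $\nu_j$:
\begin{enumerate}[label=(\alph*)]
\item $\E[F(G)\Lambda[p]]=\E_{\rm pl}[F(G)p(\cc')]$ for all polynomials $F,p$ of degree at most $2D$, and $\|\Lambda[p]\|_4=O(1)$ for every monomial $p$.
\item With probability $1-O(k^{-C_0})$, we have $|\Lambda[1]-1|\le k^{-1/10}$ and $\Lambda[p^2]\ge0$ for all $p$ of degree at most $D$.
\end{enumerate}
\end{proposition}

\section{Preliminaries}

\subsection{Lemmas about the Variational Problem}

\begin{lemma}\label{lem:envelope}
Let $f$ be continuous with $f(x)\ge-C(1+x^2)$. Then $\bar f$ is a convex function of $(x,x^2+a^2)$, and $\bar f(x,a)$ is the supremum of $p(x)+p''a^2/2$ over polynomials $p\le f$ of degree at most $2$.
\end{lemma}

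\begin{proof}
Mixing laws gives convexity, hence continuity where $a>0$. At $a=0$, lower semicontinuity follows from Fatou's lemma applied to $f+C(1+x^2)$. So $\bar f$ is the supremum of its minorants that are affine in $(x,x^2+a^2)$. Since $\bar f(x,0)=f(x)$, these are exactly the quadratic minorants of $f$.
\end{proof}

By continuity, $\bar f(x,a)=\inf_\ell\int f(x+at)\,\nu_\ell(dt)$ for one fixed countable family of finitely supported laws of mean $0$ and variance $1$. Choose measurably among the first few of them and use monotone convergence. This shows that, for given $\bar W,A\in L^{p_R}$, the infimum of $\E\Rs(\tilde w,W)$ is $\E\bar\Rs(\tilde w;\bar W,A)$. The same holds on the output side.

For integrable variables $v\ge0$ on the input space and $v'\ge0$ on the output space, put
\[
\Gamma(v,v')=(\E\sqrt v)^2+2\alpha\sqrt{\E v}\;\E\sqrt{v'}-\alpha\E v-\alpha\E v'.
\]
Constraint \eqref{C2} is equivalent to $\Gamma(A^2,B^2)\ge0$.

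\begin{lemma}\label{lem:gamma}
$\Gamma$ is positively homogeneous and superadditive. It does not decrease when $v$ and $v'$ are replaced by conditional expectations.
\end{lemma}

\begin{proof}
The map $v\mapsto(\E\sqrt v)^2$ is concave by the reverse Minkowski inequality. The second term is a multiple of the geometric mean of the concave functions $\E v$ and $(\E\sqrt{v'})^2$. So $\Gamma$ is concave and homogeneous, hence superadditive. The last claim is Jensen's inequality.
\end{proof}

Call a pair \emph{$\eps$-admissible} if \eqref{C0}--\eqref{C2} hold with $\eps$ added to their right sides.

\begin{lemma}[Stability]\label{lem:repair}
Fix $C_1$. For small $\eps>0$, every $\eps$-admissible pair of cost at most $C_1$ can be changed into a pair satisfying \eqref{C0}--\eqref{C2} strictly, at an extra cost $O(\sqrt\eps)$. If $A=B=0$, it can also be changed into an admissible pair with $A=B=0$, at an extra cost $O(\sqrt\eps)$.
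\end{lemma}

\begin{proof}
The constraints bound $\|W\|_2$ and $\|Z\|_2$. Assumption~\ref{ass:growth} and the bound on the cost then bound $\|W\|_{p_R}$ and $\|Z\|_{p_L}$. Let $t=2\eps$, let $\zeta$ be an independent random sign, and set
\[
W'=W+tg+\zeta\sqrt{2tA+t^2}.
\]
Its conditional mean is $\bar W+tg$ and its conditional standard deviation is $A+t$. Thus $m'=m$, $|\sigma'-\sigma|\le t$ and $t':=u'-u\in[0,t]$. Set
\[
Z'=Z+(\sigma'-\sigma)h+\zeta\sqrt{2t'B+t'^2}.
\]
The left sides of \eqref{C1} and \eqref{C2} are unchanged and the right sides grow by $t$, so both hold strictly. They are homogeneous, so we may multiply $W'$ and $Z'$ by $1-C\eps$ to make \eqref{C0} strict. In total $W$ and $Z$ have moved by $O(\sqrt\eps)$ in $L^{p_R}$ and $L^{p_L}$, and H\"older's inequality bounds the change in cost. For the last claim, omit the terms containing $\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
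Consider the least input cost as a function of the five moments
\[
(\E\tilde w\bar W,\ \E g\bar W,\ \E\bar W^2,\ \E A,\ \E A^2).
\]
For fixed $m,\sigma,u$, consider also the least output cost as a function of upper bounds on $\alpha\E(\bar Z-ms-\sigma h)^2$ and $\alpha\E(B-u)^2$. Both functions are convex, because two configurations can be mixed by a coin that is included in the $\sigma$-field. Both have affine minorants by Assumption~\ref{ass:growth}. Their biconjugates are therefore their lower semicontinuous hulls.

The conjugates are computed by pointwise minimization, using the measurable choice described after Lemma~\ref{lem:envelope}. Hence $\sup\mathcal E$ is the sum of the two hulls, evaluated at $(m,\tau,m^2+\sigma^2,\theta,u^2)$ and $(\tau^2,\theta^2)$. Its infimum is at most $\Asos$. Conversely, any finite value of $\sup\mathcal E$ is a limit of costs of $\eps$-admissible pairs with $\eps\to0$. By Lemma~\ref{lem:repair} it is at least $\Asos$.
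\end{proof}

\subsection{Technical Framework}

\begin{theorem}[Gordon \cite{Gor,TOH}]\label{thm:gordon}
Let $S\subset\RR^d\times\RR^n$ be compact, and let $\g\in\RR^d$, $\h\in\RR^n$ be independent standard Gaussian vectors. Then
\[
\Pr[\exists(\vv,\z)\in S:\ \z=X\vv]\le2\Pr\Big[\exists(\vv,\z)\in S:\ \Big\|\z-\frac{\|\vv\|}{\sqrt d}\h\Big\|\le\frac{\langle\g,\vv\rangle}{\sqrt d}\Big].
\]
\end{theorem}

This is the Gaussian min-max theorem for $\min_S\max_{\|\mathbf u\|=1}\langle\mathbf u,X\vv-\z\rangle$ at level $0$.

We use AMP in the following form. Let $X'$ have the law of $X$. Let the side information $(\omega_i)_{i\le d}$ and $(\omega'_\mu)_{\mu\le n}$ be independent of $X'$ and converge empirically to $\omega$ and $\omega'$. Let $f(\omega,g)$ and $\phi(\omega',h)$ be smooth and Lipschitz, separately for each value of the side information if it takes finitely many values. With $g,h$ standard Gaussian and independent of $\omega,\omega'$, assume that $\phi$ is not a function of $\omega'$ alone and that
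\[
\tau:=\E[gf]>0,\qquad\varrho:=\alpha\,\E\phi^2/\tau^2<1 .
\]
Put $\sigma=\|f\|_2$. Take independent standard Gaussian vectors $\g^0,\boldsymbol\chi\in\RR^d$, set $\boldsymbol\phi^{-1}=0$, and iterate
\begin{equation}\label{eq:amp}
\begin{aligned}
\vv^t&=f(\boldsymbol\omega,\g^t),& \sigma\h^t&=X'\vv^t-\boldsymbol\phi^{t-1},\\
\boldsymbol\phi^t&=\phi(\boldsymbol\omega',\h^t),\qquad& \g^{t+1}&=\frac1\tau\Big(X'^\top\boldsymbol\phi^t-\frac{\alpha\,\E\partial_h\phi}{\sigma}\vv^t\Big)+\sqrt{1-\varrho}\,\boldsymbol\chi .
\end{aligned}
\end{equation}
The Onsager coefficient in the first line is $\E\partial_gf/\tau=1$.

\begin{theorem}[State evolution \cite{Bol,BM,JM,FVRS}]\label{thm:se}
For each $T$, the arrays $(\boldsymbol\omega,\g^0,\dots,\g^T)$ and $(\boldsymbol\omega',\h^0,\dots,\h^T)$ converge empirically. In the limit, $(g^t)$ and $(h^t)$ are centered Gaussian sequences of unit variance, independent of $\omega$ and $\omega'$ respectively. For $t<t'$ we have $\E g^tg^{t'}=x_t$ and $\E h^th^{t'}=r_t$, where $x_0=0$ and
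\begin{equation}\label{eq:se}
\sigma^2r_t=\E[f(\omega,g^t)f(\omega,g^{t'})],\qquad
x_{t+1}=1-\varrho+\frac\alpha{\tau^2}\E[\phi(\omega',h^t)\phi(\omega',h^{t'})].
\end{equation}
\end{theorem}

By Hermite expansion, the maps $x_t\mapsto r_t$ and $r_t\mapsto x_{t+1}$ are continuous and non-decreasing on $[0,1]$, and they send $[0,1)$ into $[0,1)$. Hence the covariances are non-singular, and $x_t\uparrow x_*$, $r_t\uparrow r_*$. The iteration converges when $x_*=1$. We do not assume this.

\section{Proofs for the Lower Bound}

We first show that small covariances obey \eqref{C2}. Throughout this section we work on the event, which holds w.h.p., that $\|X\|$ and the required empirical moments of $\y$ are bounded by constants.

\begin{lemma}\label{lem:variance}
For every $\eps>0$ there is $\delta>0$ such that, w.h.p., every $\Sigma\succeq0$ with $\tr\Sigma\le bd$ and $\|\Sigma\|\le\delta d$ satisfies
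\begin{equation}\label{eq:variance}
\frac1{\sqrt d}\|\boldsymbol\beta-u\mathbf 1\|\le\frac1d\sum_ia_i+\eps,\qquad u^2=\frac1d\sum_ia_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to obtain an error $O(\sqrt\eps)$ for $\eps<1$. Fix partitions of $[d]$ and $[n]$ into at most $K$ classes each. For a matrix $H$ with $d$ rows, let $\hat a_i^2$ be the average squared norm of the rows of $H$ in the class of $i$. Define $\hat\beta_\mu^2$ in the same way from $XH$. With $u^2=\|H\|_F^2/d$, put
\[
\Theta(X,H)=d^{-1/2}\|\hat{\boldsymbol\beta}-u\mathbf 1\|-d^{-1}\textstyle\sum_i\hat a_i .
\]

\emph{One column.} Let $\|\vv\|^2=d$. If $\|\z-\h\|\le\langle\g,\vv\rangle/\sqrt d$, then, with sums over classes,
\[
\Big(\sum_J(\|\z_J\|-\|\h_J\|)^2\Big)^{1/2}\le\frac1{\sqrt d}\sum_I\|\g_I\|\,\|\vv_I\|.
\]
We have $\E(\|\g_I\|-\sqrt{|I|})^2\le2$, and likewise for $\h_J$. Replacing these norms by $\sqrt{|I|}$ and $\sqrt{|J|}$ therefore changes the two sides by $O(\sqrt K)$ in probability, uniformly in $(\vv,\z)$. After division by $\sqrt d$, the inequality says that $\Theta$, computed with $\z$ in place of $X\vv$, is at most $o(1)$. By Theorem~\ref{thm:gordon}, w.h.p.\ $\Theta(X,\vv)\le\eps^2$ for all such $\vv$. The rate is uniform in the partitions.

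\emph{Several columns.} Compute $\Gamma$ with empirical averages and with $n/d$ for $\alpha$. The last bound gives $\Gamma(\hat a^2,\hat\beta^2)\ge-3\eps^2\|\vv\|^2/d$ for every single column $\vv$. Both $\hat a^2$ and $\hat\beta^2$ are additive over columns. By Lemma~\ref{lem:gamma}, w.h.p.\ $\Theta(X,H)\le\sqrt{3b}\,\eps$ whenever $\|H\|_F^2\le bd$.

\emph{All partitions.} Let $F(X)$ be the supremum of $\Theta(X,H)$ over $H\in\RR^{d\times d}$ with $\|H\|_F^2\le bd$ and $\|H\|^2\le\delta d$. Its median is at most $\sqrt{3b}\,\eps$ for large $d$. It is $\sqrt\delta$-Lipschitz in the Frobenius norm, because $\|(X_1-X_2)H\|_F\le\|H\|\,\|X_1-X_2\|_F$. So it exceeds its median by $\eps$ with probability at most $e^{-\eps^2d/(2\delta)}$. For small $\delta$, this allows a union bound over all $K^{n+d}$ pairs of partitions.

Given $\Sigma$, take $H=\Sigma^{1/2}$. Group the $a_i$ below $1/\eps$ into intervals of length $\eps$, put the others in one class, and do the same with the $\beta_\mu$. Then $K\le\eps^{-2}+2$. The two exceptional classes have $O(\eps^2d)$ elements. By Cauchy--Schwarz, $\sum_i\hat a_i-\sum_ia_i$ and $\sum_\mu\hat\beta_\mu-\sum_\mu\beta_\mu$ are $O(\eps d)$. The sums of squares are unchanged. Expanding $\|\boldsymbol\beta-u\mathbf1\|^2$ finishes the proof.
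\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eps'>0$ be small, and take $\delta$ from Lemma~\ref{lem:variance} for $\eps'$. Consider families of finitely supported laws $(\nu_i),(\nu_\mu)$, with means $(\w,\z)$ and standard deviations $(\mathbf a,\boldsymbol\beta)$, such that \eqref{eq:variance} holds with $\eps'$ and
\[
\|\w\|^2+\|\mathbf a\|^2\le bd,\qquad\|\z\|^2+\|\boldsymbol\beta\|^2\le Cd,
\]
\[
\frac1d\Big[\sum_\mu\int\Ls(y_\mu,\cdot)\,d\nu_\mu+\sum_i\int\Rs(\tilde w_i,\cdot)\,d\nu_i\Big]\le\Asos-\eps .
\]
Let $S$ be the closure of the set of their means. It is compact and depends only on $\y$ and $\tilde\w$. By Lemma~\ref{lem:variance}, it suffices to show that w.h.p.\ no $(\w,\z)\in S$ has $\z=X\w$.

Write $\w=m\tilde\w+\vv$ with $\vv\perp\tilde\w$, so that $X\w=m\s+X\vv$. The restriction of $X$ to $\tilde\w^\perp$ is independent of $(\s,\y)$. Apply Theorem~\ref{thm:gordon} conditionally on $(\s,\y)$, and note that $\langle\g,\tilde\w\rangle/d\to0$. It remains to show that w.h.p.\ no family as above satisfies
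\begin{equation}\label{eq:meanconstraint}
d^{-1/2}\big\|\z-m\s-d^{-1/2}\|\vv\|\,\h\big\|\le d^{-1}\langle\g,\w\rangle+\eps'.
\end{equation}

Suppose that one does. Choose $i$ uniformly in $[d]$. By empirical convergence, we can couple $(\tilde w_i,g_i)$ with $(\tilde w,g)$ at $L^{p_R}$ distance $o(1)$. Let $\mathcal F=\sigma(i,\tilde w,g)$, and draw $W$ from $\nu_i$ given $\mathcal F$. Build an output configuration from $(s_\mu,y_\mu,h_\mu,\nu_\mu)$ in the same way. By \eqref{eq:variance} and \eqref{eq:meanconstraint}, the pair is $2\eps'$-admissible for large $d$. Assumption~\ref{ass:growth} bounds $\|W\|_{p_R}$ and $\|Z\|_{p_L}$ uniformly over the families, so the cost is at most $\Asos-\eps+o(1)$. For small $\eps'$ this contradicts Lemma~\ref{lem:repair}.

The same argument with point masses for the laws, and $\Ars$ for $\Asos$, proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
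Take $\delta$ from Proposition~\ref{prop:lower}, and let $\pE$ have level $D\ge2r$. We build a binary tree of depth at most $r$, with the polynomial $1$ at the root. A node $\ell$ at depth $j$ carries $q_\ell\in\mathcal M_{2j}$ with weight $\pi_\ell=\pE q_\ell>0$. The functional $\pE_\ell=\pE[q_\ell\,\cdot\,]/\pi_\ell$ has a mean $\w_\ell$ and a covariance $\Sigma_\ell\succeq0$, with $\|\w_\ell\|^2+\tr\Sigma_\ell\le bd$.

Stop if $\|\Sigma_\ell\|\le\delta d$ or $j=r$. Otherwise let $\mathbf e$ be a top unit eigenvector of $\Sigma_\ell$, and $t=\langle\mathbf e,\w\rangle/\sqrt{bd}$. Then $1\pm t=\frac12(1\pm t)^2+\frac12(1-t^2)\in\mathcal M_2$. Give the two children the polynomials $q_\ell(2\pm t)/4$. Their relative weights are $\pi_\pm=(2\pm\pE_\ell t)/4\ge1/4$, and their means are
\[
\w_\ell\pm\frac{\Sigma_\ell\mathbf e}{4\pi_\pm\sqrt{bd}} .
\]
Along a random path, the means form a martingale of squared norm at most $bd$. Each split has conditional variance at least $\delta^2d/(4b)$. So the expected number of splits is at most $4b^2/\delta^2$, and the leaves at depth $r$ have total weight at most $4b^2/(\delta^2r)$.

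The polynomials at the leaves sum to $1$. Use them in Definition~\ref{def:sos}, with quadratic $p_\ell$. By Lemma~\ref{lem:envelope}, the objective of $\pE$ is at least $\sum_\ell\pi_\ell\,\mathcal C(\w_\ell,\Sigma_\ell)$. All the values $\mathcal C(\w_\ell,\Sigma_\ell)$ are at least $-C$ by Assumption~\ref{ass:growth}. Those at depth less than $r$ are at least $\Asos-\eps$. Taking $r$ large gives $\A_{d,D}\ge\Asos-2\eps$.
\end{proof}

\section{Proofs for the Upper Bound}

\subsection{Averaging the Message Passing Iterates}

Write $X=\s\tilde\w^\top/d+X'(I-\tilde\w\tilde\w^\top/d)$, where $X'$ has the law of $X$ and is independent of $(\s,\y)$. We run \eqref{eq:amp} on $X'$ up to $\h^T$. Let $\mathcal T$ be the $\sigma$-field generated by $\s,\y$, the side information, $\boldsymbol\chi$, the iterates and $X'\tilde\w$.

From now on, $j$ ranges over the $N=d+n$ input and output indices together. Given $\bar\w$ and $\bar\z=X\bar\w$, define $f_j(\xi)=\Rs(\tilde w_j,\bar w_j+\xi)$ for an input index and $f_j(\xi)=\Ls(y_j,\bar z_j+\xi)$ for an output index. Fix an even integer $p\ge\max(p_L,p_R)$.

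\begin{proposition}\label{prop:center}
For every $\eps>0$ there are $T$, $M$ and an iteration \eqref{eq:amp} with the following property. For every $\eps_1>0$ there is a finite set of \emph{types} $\iota$, each either input or output. Each type has a proportion $n_\iota>0$, a centered law $\nu_\iota$ on $[-M,M]$ with standard deviation $\varsigma_\iota>0$, and a polynomial $P_\iota$ that is bounded below. There are also $\mathcal T$-measurable $\bar\w\in\operatorname{span}(\tilde\w,\vv^1,\dots,\vv^T)$, types $\iota(j)$ and numbers $\epsilon_j\ge0$. The number $N_\iota$ of indices of type $\iota$ satisfies $N_\iota/d\to n_\iota$, and, with limits in probability:
\begin{enumerate}[label=(\roman*)]
\item $\lim\|\bar\w\|^2/d+\sum_{\iota\ \rm input}n_\iota\varsigma_\iota^2<b$.
\item \eqref{C2} holds strictly when $A$ and $B$ have the limiting laws of $\varsigma_{\iota(j)}$ over input and output indices.
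\item $f_j(\xi)\le P_{\iota(j)}(\xi)+\epsilon_j(1+\xi^p)$ for all $j$ and $\xi\in\RR$.
\item $\sum_\iota n_\iota\int P_\iota\,d\nu_\iota\le\Asos+\eps$, and w.h.p.\ $\sum_j\epsilon_j\le\eps_1d$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Smooth configurations.} By Lemma~\ref{lem:repair}, there is a strictly admissible pair of cost less than $\Asos+\eps/2$. Replacing $\mathcal F$ by $\sigma(\tilde w,g,\bar W,A)$ changes neither $\bar W$ nor $A$. We can generate $(\bar W,A)$ from $(\tilde w,g)$, and then $W$, using two more independent Gaussians $\omega_0,\zeta$. So we may assume that
\[
W=\mathsf W(\omega,g,\zeta),\qquad\omega=(\tilde w,\omega_0),\qquad\mathcal F=\sigma(\omega,g).
\]
Likewise $Z=\mathsf Z(\omega',h,\zeta)$ with $\omega'=(s,y,\omega_0')$. The maps $W\mapsto\bar W$ and $W\mapsto A$ are $1$-Lipschitz in $L^2$. By density we may therefore take $\mathsf W$ and $\mathsf Z$ smooth with compact support.

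Set $f=\bar W-m\tilde w$ and $\phi=\bar Z-ms-\sigma h$. The strict inequality \eqref{C1} says that $\tau>0$ and $\varrho<1$. Also $\phi$ depends on $h$, because $\bar Z$ is bounded and $\sigma\ge\tau>0$. Thus Theorem~\ref{thm:se} applies.

\emph{Time averages.} Let $\bar\w=m\tilde\w+T^{-1}\sum_{t=1}^T\vv^t$. Since $\langle\tilde\w,\vv^t\rangle/d\to\E[\tilde wf]=0$, \eqref{eq:amp} gives
\[
\bar\z=\frac1T\sum_{t=1}^T(m\s+\sigma\h^t+\boldsymbol\phi^t)+\frac{\boldsymbol\phi^0-\boldsymbol\phi^T}T+o(1)\,(\s-X'\tilde\w).
\]
On the limit spaces of Theorem~\ref{thm:se}, write $f^t=f(\omega,g^t)$ and $\phi^t=\phi(\omega',h^t)$. Let $\mathsf t$ be independent and uniform on $\{1,\dots,T\}$, and put
\[
W_T=\mathsf W(\omega,g^{\mathsf t},\zeta),\qquad Z_T=\mathsf Z(\omega',h^{\mathsf t},\zeta)+(\phi^0-\phi^T)/T .
\]
Condition on everything except $(\mathsf t,\zeta)$. Call the conditional means $\bar W_T,\bar Z_T$ and the conditional standard deviations $A_T,B_T$. Then $(\tilde\w,\bar\w)$ and $(\y,\bar\z)$ converge empirically to $(\tilde w,\bar W_T)$ and $(y,\bar Z_T)$. We have $\E W_T^2=\E W^2<b$, and the cost has changed by $O(1/T)$. The fluctuations $W_T-\bar W_T$ and $Z_T-\bar Z_T$ are bounded.

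\emph{The oscillations satisfy \eqref{C2}.} Write $\sd(\cdot)$ for the empirical standard deviation of a sequence over $t=1,\dots,T$. Put $a=\sd(f^t)$ and $\beta=\sd(\sigma h^t+\phi^t)$. Then
\[
A_T^2=\frac1T\sum_tA^2(\omega,g^t)+a^2,\qquad B_T^2=\frac1T\sum_tB^2(\omega',h^t)+\beta^2 .
\]
Lemma~\ref{lem:gamma} gives
\begin{equation}\label{eq:superadd}
\Gamma(A_T^2,B_T^2)\ge\Gamma(A^2,B^2)+\Gamma(a^2,\beta^2).
\end{equation}
We let $T\to\infty$ and use the identity $\sd(g^t)^2=\frac1{2T^2}\sum_{t,t'}(g^t-g^{t'})^2$. The covariance of two differences with four distinct indices tends to zero as the indices grow. As the sequence is Gaussian, $\sd(g^t)\to\sqrt{1-x_*}$ in $L^2$. In the same way $\sd(h^t)\to\sqrt{1-r_*}$. The same identity and \eqref{eq:se} give
\[
\E a^2\to\sigma^2(1-r_*),\qquad\alpha\,\E\sd(\phi^t)^2\to\tau^2(1-x_*).
\]
Since $|\beta-\sigma\sd(h^t)|\le\sd(\phi^t)$, we obtain
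\[
\sqrt\alpha\,\big\|\beta-\|a\|_2\big\|_2\le\tau\sqrt{1-x_*}+o(1).
\]
On the other hand, $a\cdot\sd(g^t)$ is at least the empirical covariance of $(f^t)$ and $(g^t)$. The expectation of that covariance tends to $\tau(1-x_*)$, because $\E f^tg^{t'}=\tau\,\E g^tg^{t'}$. Hence
\[
\E a\ge\tau\sqrt{1-x_*}-o(1),
\]
which is trivial if $x_*=1$. Thus $\Gamma(a^2,\beta^2)\ge-o(1)$. By \eqref{eq:superadd}, we can fix $T$ so that $\Gamma(A_T^2,B_T^2)>0$ and the cost is less than $\Asos+\eps/2$. Adding a small multiple of an independent sign to $W_T$ and $Z_T$ keeps all strict inequalities and makes $A_T,B_T>0$. Let $M$ bound the resulting fluctuations.

\emph{Types.} Partition the range of $(\tilde w,\bar W_T)$ into finitely many continuity sets of positive probability. Choose them, and points $(\tilde w_\iota,w_\iota)$, so that rounding to these points has a small error in $L^{p_R}$. The type of $i$ is the cell of $(\tilde w_i,\bar w_i)$, and $\nu_\iota$ is the law of $W_T-\bar W_T$ given the cell. Do the same with $(y,\bar Z_T)$. The laws $\nu_\iota$ are centered, and their variances are conditional expectations of $A_T^2$ or $B_T^2$. This gives (i), and also (ii) by Lemma~\ref{lem:gamma}.

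Let $f_\iota$ be the function $f_j$ with rounded arguments, and let $d_j$ be the rounding error. The pseudo-Lipschitz property gives $f_j\le f_{\iota(j)}+\epsilon_j(1+\xi^p)$, where
$\epsilon_j=Cd_j(1+|\tilde w_j|+|\bar w_j|+d_j)^{p_R-1}$ on the input side, and similarly on the output side. For fine partitions, H\"older's inequality gives $\sum_j\epsilon_j\le\eps_1d$ w.h.p., and $\sum_\iota n_\iota\int f_\iota\,d\nu_\iota<\Asos+\eps$.

Finally, approximate $f_\iota$ from above by a polynomial on $[-M-2,M+2]$, and add a high even power of $\xi/(M+1)$. This gives a polynomial $P_\iota\ge f_\iota$ on $\RR$ that is bounded below and is as close to $f_\iota$ on $[-M,M]$ as we wish. Items (iii) and (iv) follow.
\end{proof}

\subsection{A Subspace with Prescribed Variances}

For a matrix $Y$ with $N$ rows, $Y_\iota$ denotes the block of rows of type $\iota$.

\begin{lemma}\label{lem:subspace}
Suppose that the types satisfy (ii), and let $\tilde X$ be a copy of $X$ independent of them. For every $\eps_2>0$ and all small $\delta>0$, w.h.p.\ there is $E\in\RR^{d\times\lfloor\delta d\rfloor}$ such that $Y=\binom{E}{\tilde XE}$ satisfies
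\begin{equation}\label{eq:gram}
(1-\eps_2)N_\iota\varsigma_\iota^2I\preceq Y_\iota^\top Y_\iota\preceq(1+\eps_2)N_\iota\varsigma_\iota^2I\qquad\text{for all }\iota .
\end{equation}
\end{lemma}

\begin{proof}
Let $A,B$ be as in (ii). After an arbitrarily small change of $B$, we may assume that $B\not\equiv u$. Run \eqref{eq:amp} on $\tilde X$, with the types as side information and with $f=Ag$, $\phi=(B-u)h$. Then $\sigma=u$, $\tau=\E A$, and (ii) says that $\varrho<1$. The recursion \eqref{eq:se} becomes $r_t=x_t$ and $x_{t+1}=1-\varrho+\varrho x_t$, so $r_t\to1$.

The empirical limits of $\vv^t$ and $\tilde X\vv^t$ are $Ag^t$ and $uh^t+(B-u)h^{t-1}$. Fix $t$ so large that their mean squares on each type lie within a factor $1\pm\eps_2/2$ of $\varsigma_\iota^2$.

The iteration is linear, so the stacked vector $(\vv^t,\tilde X\vv^t)$ equals $K(\g^0,\boldsymbol\chi)$. The $N\times2d$ matrix $K$ depends only on $\tilde X$ and the types, and $\|K\|\le C$ w.h.p. By Chebyshev's inequality given $K$, $\|K_\iota\|_F^2/N_\iota$ converges to the same mean square. Let $Y=KG'$, with $G'$ an independent standard Gaussian $2d\times\lfloor\delta d\rfloor$ matrix. Bernstein's inequality and a net on the sphere \cite[Chapter~4]{Ver} give, w.h.p.,
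\[
\big\|G'^\top K_\iota^\top K_\iota G'-\|K_\iota\|_F^2I\big\|\le C\sqrt\delta\,d .
\]
This proves \eqref{eq:gram} for small $\delta$.
\end{proof}

\section{Proofs for Matching Upper and Lower Bounds}

\subsection{Coupling the Data with a Gaussian Matrix}\label{sec:coupling}

Take the objects of Proposition~\ref{prop:center}. Then take $\eps_2$ small, then $\delta$ small, and set $k=\lfloor\delta d\rfloor$.

Let $\Pi$ project onto the orthogonal complement of $\tilde\w,\vv^0,\dots,\vv^T$, and $\Pi'$ onto that of $\boldsymbol\phi^0,\dots,\boldsymbol\phi^{T-1}$. By Gaussian conditioning on adaptive linear queries \cite{Bol,BM},
\[
X=X_0+\Pi'\tilde X\Pi,
\]
where $X_0$ is $\mathcal T$-measurable of rank $O(T)$, and $\tilde X$ is a copy of $X$ independent of $\mathcal T$. Let $\mathcal V\subset\RR^d$ be spanned by $\ker\Pi$ and the rows of $X_0$. Let $\mathcal V'\subset\RR^n$ be spanned by $\ker\Pi'$ and the columns of $X_0$. Note that $\bar\w\in\mathcal V$ and $\bar\z\in\mathcal V'$.

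Let $\mathcal H_\iota$ be the space of vectors supported on type $\iota$ and orthogonal to $\mathcal V$ or $\mathcal V'$, as appropriate. It has codimension $O(T)$ in $\RR^{N_\iota}$. Let $\Pi_\iota$ be the projection onto it. Orthogonal maps $O_\iota$ of the spaces $\mathcal H_\iota$, extended by the identity, define orthogonal maps $O$ of $\RR^d$ and $O'$ of $\RR^n$. They fix $\mathcal V$ and $\mathcal V'$ pointwise. Hence $X\mapsto O'XO^\top$ preserves the law of $X$ given $\mathcal T$.

Apply Lemma~\ref{lem:subspace} with $2\delta$. The matrix $X-\tilde X$ has rank $O(T)$, and \eqref{eq:gram} is preserved when $E$ is restricted to a subspace of its domain. Imposing $O(1)$ linear conditions, we obtain w.h.p.\ a matrix $Y=\binom E{XE}$ with $k$ columns that satisfies \eqref{eq:gram}, and whose blocks $Y_\iota$ have columns in $\mathcal H_\iota$.

Now let $G\in\RR^{N\times k}$ be standard Gaussian and independent of everything so far. For small $\delta$, the following event has probability $1-e^{-\Omega(d)}$:
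\begin{equation}\label{eq:Ggram}
(1-\eps_2)N_\iota I\preceq G_\iota^\top\Pi_\iota G_\iota\preceq(1+\eps_2)N_\iota I\qquad\text{for all }\iota .
\end{equation}
On this event set
\[
U_\iota=\sqrt{1-2\eps_2}\,\varsigma_\iota\Pi_\iota G_\iota,\qquad
S_\iota=(Y_\iota^\top Y_\iota-U_\iota^\top U_\iota)^{1/2},\qquad
Y^\natural_\iota=U_\iota+J_\iota S_\iota .
\]
Here $J_\iota$ is a uniformly random orthonormal $k$-frame in $\mathcal H_\iota$, orthogonal to the columns of $U_\iota$. By \eqref{eq:gram} and \eqref{eq:Ggram}, the square root exists and $\|S_\iota\|^2\le4\eps_2M^2N_\iota$.

The matrices $Y_\iota^\natural$ and $Y_\iota$ have the same Gram matrix. Choose $O_\iota$ uniformly among the orthogonal maps of $\mathcal H_\iota$ with $O_\iota Y_\iota=Y^\natural_\iota$. If \eqref{eq:gram} or \eqref{eq:Ggram} fails, choose all the $O_\iota$ from Haar measure instead. Given $(\mathcal T,X,Y)$, the law of $(O_\iota)$ is invariant under left multiplication, because the law of $G$ and the event \eqref{eq:Ggram} are invariant and the construction is equivariant. So $(O_\iota)$ is Haar distributed. With $X^\natural=O'XO^\top$ it follows that
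\begin{equation}\label{eq:samelaw}
(X^\natural,\y)\ \text{has the same law as}\ (X,\y).
\end{equation}

For $\cc\in\{\pm1\}^k$, put $\w(\cc)=\bar\w+OE\cc/\sqrt k$. Since $X^\natural\bar\w=\bar\z$ and $X^\natural OE=O'XE$,
\begin{equation}\label{eq:affine}
\binom{\w(\cc)}{X^\natural\w(\cc)}=\binom{\bar\w}{\bar\z}+\boldsymbol\xi(\cc),\qquad\boldsymbol\xi(\cc)=Y^\natural\cc/\sqrt k .
\end{equation}
The vector $\bar\w$ is orthogonal to the columns of $OE$. On the cube we therefore have
\begin{equation}\label{eq:ball}
bd-\|\w(\cc)\|^2=k^{-1}\cc^\top\big[(bd-\|\bar\w\|^2)I-E^\top E\big]\cc .
\end{equation}
By (i) and \eqref{eq:gram}, the matrix in brackets is w.h.p.\ positive semidefinite when $\eps_2$ is small.

\subsection{Proof of the Main Statement}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 3]
Fix $\eps>0$. By monotonicity in $D$, we may assume that $D\ge D_\eps$. Use the construction above. Condition on $(\mathcal T,X,Y)$, on the event that the high-probability statements about them hold. Let $D'=D+p+\max_\iota\deg P_\iota$. Apply Proposition~\ref{prop:cube} to $G$ at level $D'$, with a large $C_0$ and with the laws $\nu_{\iota(j)}$ rescaled to variance one. Let $\mathcal G$ be the intersection of the event in (b) with \eqref{eq:Ggram}.

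On $\mathcal G$, \eqref{eq:ball} shows that $\pE q=\Lambda[q(\w(\cc))]/\Lambda[1]$ is a pseudo-expectation of level $D'$. If $p_\ell\le f\le P$, then $P-p_\ell$ is a sum of squares. So at level $D$ we have $\pE_*f\le\pE P$ for every polynomial majorant $P$ of degree at most $D'$. By (iii) and \eqref{eq:affine}, the value of level $D$ for the data $(X^\natural,\y)$ is at most
\[
\Upsilon=\frac1{d\,\Lambda[1]}\sum_j\Lambda\big[P_{\iota(j)}(\xi_j)+\epsilon_j(1+\xi_j^p)\big].
\]
The $P_\iota$ are bounded below, so $\Upsilon\ge-C$ on $\mathcal G$.

Write $\langle\!\langle q\rangle\!\rangle=\E[1_{\mathcal G}\Lambda[q]]$, where the expectation is over $G$ and the frames $J_\iota$. For $j$ of type $\iota$, decompose
\[
\xi_j=\sqrt{1-2\eps_2}\,x_j+e_j,\qquad x_j=\varsigma_\iota(\Pi_\iota G_\iota\cc)_j/\sqrt k,\qquad e_j=(J_\iota S_\iota\cc)_j/\sqrt k .
\]

\emph{The main term.} For $r\le2D'$, $x_j^r$ has degree $r$ in $G$ and in $\cc$, and it has polynomially many bounded coefficients. By (a) and H\"older's inequality, removing $1_{\mathcal G}$ changes $\langle\!\langle x_j^r\rangle\!\rangle$ by $o(1)$ if $C_0$ is large. Under the planted law, $\varsigma_\iota G_\iota\cc/\sqrt k$ is a vector $\boldsymbol\xi^0$ with independent entries of law $\nu_\iota$. Moreover $\varsigma_\iota G_\iota\cc'/\sqrt k$ is $R\boldsymbol\xi^0$ plus Gaussian noise of variance $\varsigma_\iota^2(1-R^2)$, where $R=\langle\cc,\cc'\rangle/k\to1$. So (a) gives, uniformly in $j$,
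\begin{equation}\label{eq:mainterm}
\langle\!\langle x_j^r\rangle\!\rangle=\E(\Pi_\iota\boldsymbol\xi^0)_j^r+o(1),\qquad
\|(\Pi_\iota\boldsymbol\xi^0)_j-\xi^0_j\|_r\le C_rM\sqrt{1-(\Pi_\iota)_{jj}} .
\end{equation}
The second bound is Hoeffding's inequality. Note that $\sum_j(1-(\Pi_\iota)_{jj})=O(T)$.

\emph{The error term.} Given $G$, the frame $J_\iota$ is independent of $\Lambda$. It maps every unit vector to a uniform unit vector in a fixed space of dimension at least $N_\iota/2$. Hence the average of $e_j^{2r}$ over $J_\iota$ is the polynomial $c_{j,r}(\|S_\iota\cc\|^2/k)^r$, with $0\le c_{j,r}\le C_rN_\iota^{-r}$. On the cube, $\|S_\iota\|^{2r}-(\|S_\iota\cc\|^2/k)^r$ is a sum of squares of degree at most $2r$. Thus
\begin{equation}\label{eq:errorterm}
\langle\!\langle e_j^{2r}\rangle\!\rangle\le C_r(M^2\eps_2)^r\qquad(r\le D').
\end{equation}

The form $\langle\!\langle qq'\rangle\!\rangle$ is positive semidefinite, so Cauchy--Schwarz controls the mixed terms. By \eqref{eq:mainterm} and \eqref{eq:errorterm}, for $r\le D'$ the average of $\langle\!\langle\xi_j^r\rangle\!\rangle$ over type $\iota$ is $\int\xi^r\,d\nu_\iota+O(\sqrt{\eps_2})+o(1)$. Also $\langle\!\langle\xi_j^p\rangle\!\rangle\le C_pM^p+o(1)$ for every $j$. Choose $\eps_1$ small in terms of $\eps$ and $M$, and then $\eps_2$ small in terms of the $P_\iota$. Using (iv), $\Lambda[1]=1+o(1)$ and $\Upsilon+C\ge0$, we get
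\[
\E[1_{\mathcal G}\Upsilon]\le\Asos+3\eps+o(1).
\]

We now remove the conditioning. By part~2 and \eqref{eq:samelaw}, $\Upsilon\ge\Asos-\eps$ w.h.p. Since $\Upsilon\ge-C$, the positive part of $\Upsilon-\Asos+\eps$ has expectation at most $4\eps+o(1)$ on the good events. Markov's inequality and \eqref{eq:samelaw} give
\[
\limsup_d\Pr[\A_{d,D}>\Asos+\sqrt\eps]\le4\sqrt\eps .
\]
As $\eps$ is arbitrary, part~1 follows.

For part~3, let $\A_{d,D}(t)$ be the value of level $D$ with the perturbed regularizer, which also satisfies Assumption~\ref{ass:growth}. Every $\pE$ that is optimal at $t=0$ satisfies
$\A_{d,D}(t)\le\A_{d,D}(0)+\frac td\pE\|\w-\tilde\w\|^2$.
Apply parts 1 and 2 at $0$ and at $\pm t$, with $t$ small and with accuracy much smaller than $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $\eps=\eps_0/4$ in Proposition~\ref{prop:center}. Convolve each $\nu_\iota$ with a narrow Gaussian and rescale it to keep its variance. This changes the integrals in (iv) arbitrarily little. The hidden direction problem uses these laws, rescaled to variance one.

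The test samples $(X,\y)$ and carries out the construction of Section~\ref{sec:coupling}, with the first $N_\iota$ samples of group $\iota$ as the rows of $G_\iota$. This needs a bounded number of AMP steps and some linear algebra. It declares the null if the algorithm returns at least $\Asos+\eps_0$ on $(X^\natural,\y)$. By \eqref{eq:samelaw}, it is correct w.h.p.\ under the null.

Under the alternative, given the hidden vector $\cc$, the rows of $G$ are independent, isotropic and sub-Gaussian. Also $\E\|(I-\Pi_\iota)G_\iota\|_F^2=O(Tk)$. So \eqref{eq:Ggram} holds with probability at least $0.99$ for small $\delta$ \cite[Theorem~4.6.1]{Ver}. The point $\w(\cc)$ is feasible by \eqref{eq:ball}. The moment estimates in \eqref{eq:mainterm} and \eqref{eq:errorterm} now hold for true expectations. They show that each empirical $L^r$ distance between $\boldsymbol\xi(\cc)$ and the vector $\boldsymbol\xi^0$ of independent variables has expectation $O(\sqrt{\eps_2})+o(1)$. By (iii), (iv), the law of large numbers and Markov's inequality, the objective at $\w(\cc)$ is at most $\Asos+\eps_0/2$ with probability at least $0.9$, provided $\eps_1$ and $\eps_2$ are small. In that case the algorithm must return less than $\Asos+\eps_0$.
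\end{proof}

\appendix

\section{A Pseudo-Expectation with Prescribed Marginals}\label{app:cube}

We prove Proposition~\ref{prop:cube}. The idea is to write the moment matrix in a basis where its norm is $k^{o(1)}$. A negative eigenvalue could then be detected by a low-degree polynomial, and the planted law forbids this. We use Gaussian hypercontractivity \cite{Jan} throughout: $\|F\|_q\le(q-1)^{t/2}\|F\|_2$ for $q\ge2$ and polynomials $F$ of degree at most $t$.

\subsection{Pseudo-Calibration}

Let $H_r$ be the orthonormal Hermite polynomials and $a_{j,r}=\int H_r\,d\nu_j$. Then $a_{j,1}=a_{j,2}=0$, and $|a_{j,r}|\le C$ by Cram\'er's bound $|H_r(x)|\le Ce^{x^2/4}$. Let $G_j$ be row $j$ of $G$. With a formal variable $x$, define
\[
\ell_j=1+\sum_{r\ge3}x^ra_{j,r}H_r\Big(\frac{\langle G_j,\cc\rangle}{\sqrt k}\Big),\qquad
\Lambda_t[p]=[x^t]\ \E_{\cc}\Big[p(\cc)\prod_j\ell_j\Big],
\]
where $\cc$ is uniform on the cube and $[x^t]$ extracts a coefficient. Each $\Lambda_t[p]$ is a polynomial of degree at most $t$ in $G$. For fixed $\cc$, expand a polynomial $F(G)$ in a Hermite basis adapted to $\cc$. This gives
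\begin{equation}\label{eq:calibration}
\E\Big[F(G)\sum_{t\le t'}\Lambda_t[p]\Big]=\E_{\rm pl}[F(G)p(\cc)]\qquad\text{if }\deg F\le t'.
\end{equation}

Let $R$ be the normalized overlap of two independent uniform points of the cube. For a monomial $p$ and $3\le t\le N$,
\[
\E\Lambda_t[p]^2\le\E|R|^t\cdot[x^t]\prod_j\Big(1+\sum_{r\ge3}a_{j,r}^2x^r\Big)\le\Big(\frac tk\Big)^{t/2}\Big(\frac{CN}t\Big)^{t/3}\le\Big(\frac{Ct}k\Big)^{t/6}.
\]
Here we bounded the coefficient by evaluating the product at $x=\frac12(t/N)^{1/3}$. Also $\Lambda_1=\Lambda_2=0$. Put $t_1=\lfloor k^{1/20}\rfloor$. For large $k$, hypercontractivity gives
\begin{equation}\label{eq:tail}
\|\Lambda_t[p]\|_q\le(Cq^6t/k)^{t/12}\le k^{-t/20}\qquad\text{for }1\le t,q\le t_1\log k .
\end{equation}

Let $T_0\ge20D$ be a large constant. Define $\Lambda^0=\sum_{t\le T_0}\Lambda_t$, $\mathcal Z=\Lambda^0[1]$ and, in this appendix, $\pE=\Lambda^0/\mathcal Z$. By \eqref{eq:tail}, $|\mathcal Z-1|\le k^{-1/10}$ with probability $1-O(k^{-C_0})$.

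\subsection{Norm Bounds for Cumulants}

Let $K(\theta)=\log\pE e^{\langle\theta,\cc\rangle}$ and $\kappa_r=\nabla^rK(0)$. By the moment--cumulant formula, $\mathcal Z^r\kappa_r$ is a homogeneous polynomial of degree $r$ in the moments of $\Lambda^0$, and so a polynomial in $G$. Call a random matrix \emph{tame} if its operator norm is at most $k^{o(1)}$ in $L^q$ for every fixed $q$.

\begin{lemma}\label{lem:tame}
For $1\le a<r\le2D$, the $k^a\times k^{r-a}$ flattening of $\mathcal Z^r\kappa_r$ is tame.
\end{lemma}

\begin{proof}
Replace $\Lambda^0$ by $\sum_{t\le T_0}x^t\Lambda_t$ in $\mathcal Z^r\kappa_r$. This gives a polynomial in $x$ of bounded degree, and we treat each coefficient. By \eqref{eq:tail}, a coefficient of order above $T_0$ has Frobenius norm $O(k^{D-T_0/20})$ in $L^q$, so it is tame. The other coefficients are unchanged if we use the full series $\sum_tx^t\Lambda_t$. The coefficients of $\sum_tx^t\Lambda_t[1]$ are bounded in $L^q$. It therefore suffices to treat, for fixed $t$, the tensor
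\[
[x^t]\,\nabla_\theta^r\log\E_{\cc}\exp\Big(\langle\theta,\cc\rangle+\sum_j\log\ell_j\Big)\Big|_{\theta=0}.
\]

Each coefficient of $\log\ell_j$ is a polynomial in $\langle G_j,\cc\rangle/\sqrt k$ with bounded coefficients. Expand in joint cumulants under the uniform law on the cube. The tensor becomes a sum of boundedly many tensors whose entry $(i_1,\dots,i_r)$ has the form
\[
k^{-e/2}\sum_{j_1,\dots,j_m}\ \sum_{(l_{uv})}b_{j_1\dots j_m}\operatorname{cum}\Big(c_{i_1},\dots,c_{i_r},\prod_{v\le e_1}c_{l_{1v}},\dots,\prod_{v\le e_m}c_{l_{mv}}\Big)\prod_{u,v}G_{j_ul_{uv}} .
\]
Here $e=e_1+\dots+e_m$, and the numbers $b_{j_1\dots j_m}$ are deterministic and bounded.

To each term attach the bipartite multigraph whose vertices are the indices that occur in it, including $i_1,\dots,i_r$, and whose edges are the pairs $(j_u,l_{uv})$. A joint cumulant vanishes if its arguments split into two independent groups. So only connected graphs contribute.

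Let $F$ be the flattening of one such tensor, and expand $\E\tr(FF^\top)^q$. Each term involves $2q$ connected graphs. Consecutive graphs share a vertex, since $1\le a<r$, so their union is connected. It has $2qe$ edges with multiplicity. The expectation vanishes unless every edge is repeated, and in that case the union has at most $qe+1$ vertices. There are $O(k^{qe+1})$ such terms, each of size $O(k^{-qe})$. Hence $\E\|F\|^{2q}\le C_qk$ for every integer $q$, and $F$ is tame.
\end{proof}

Let $\psi_a(\cc)=\nabla_\theta^a\exp(\langle\theta,\cc\rangle-K(\theta))|_{\theta=0}$ be the Appell polynomials of $\pE$. They satisfy $\pE\psi_a=0$ for $a\ge1$. For every polynomial $p$ of degree at most $D$,
\begin{equation}\label{eq:appell}
p=\pE p+\sum_{a=1}^D\frac1{a!}\langle\pE\nabla^ap,\psi_a\rangle,
\end{equation}
as one sees by expanding $e^{\langle\theta,\cc\rangle}$ in $\theta$. Put
\[
\Psi=\mathcal Z^D(\psi_1,\dots,\psi_D),\qquad Q=\Lambda^0[\Psi\Psi^\top].
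\]
The dimension of $Q$ is at most $n_0=k^{D+1}$. Each entry of $\Psi$ is a sum of $O(1)$ monomials in $\cc$, each multiplied by a constant and by a product of $D$ moments of $\Lambda^0$. Thus $\Psi$ and $Q$ are polynomials in $G$ of bounded degree.

The generating function of $\pE[\psi_a\otimes\psi_{a'}]$ is $\exp(K(\theta+\theta')-K(\theta)-K(\theta'))$. So the $(a,a')$ block of $Q$ is $\mathcal Z^{2D+1}$ times a sum of tensor products of cumulants, over the partitions of the $a+a'$ slots in which every part meets both sides. By Lemma~\ref{lem:tame}, $Q$ is tame.

\subsection{Positivity}

\begin{lemma}\label{lem:psd}
If $T_0$ is large enough, then $Q\succeq-k^{-1/100}I$ with probability $1-O(k^{-C_0})$.
\end{lemma}

\begin{proof}
Let $\varphi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\Phi=\varphi(k^{1/100}Q)$. Then
\begin{equation}\label{eq:witness}
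\E\tr(\Phi Q\Phi)\le-k^{-1/100}\Pr[\lambda_{\min}(Q)\le-k^{-1/100}].
\end{equation}

\emph{Step 1: $\Phi$ is close to a polynomial of degree $t_1$.}
Let $P$ be a polynomial of degree $\Delta$ with values in a normed space, and let $G^1$ be an independent copy of $G$. The map $\vartheta\mapsto P(G\cos\vartheta+G^1\sin\vartheta)$ is an $L^q$-valued trigonometric polynomial of degree $\Delta$ and of constant norm. By Bernstein's inequality for trigonometric polynomials, $\nabla P(G)[G^1]$ has $L^q$ norm at most $\Delta$ times that of $P(G)$. Iterating, $\nabla^aQ[G^1,\dots,G^a]$ is tame for independent copies $G^1,\dots,G^a$. Averaging its square over these copies shows that $\sum_I(\partial_IQ)^2$ is tame, where $I$ ranges over $a$-tuples of entries of $G$.

By Duhamel's formula, a derivative of order $r$ of $e^{i\omega Q}$ is a sum, over the ordered partitions of the $r$ differentiations into groups $I_1,\dots,I_m$, of $(i\omega)^m$ times an integral over a simplex of
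\[
U_0(\partial_{I_1}Q)U_1\cdots(\partial_{I_m}Q)U_m .
\]
The $U_l$ are unitary and do not depend on the indices. Summing over one group at a time, from the left, shows that the squared Frobenius norms of these products add up to at most $n_0\prod_l\|\sum_{I_l}(\partial_{I_l}Q)^2\|$. Since $\varphi'$ is smooth with compact support, Fourier inversion gives
\[
\E\|\nabla^r\Phi\|_F^2\le n_0\,k^{r/50+o(1)}\qquad\text{for every fixed }r\ge1 .
\]

Let $S$ be the entrywise orthogonal projection of $\Phi$ onto polynomials in $G$ of degree at most $t_1$. The Hermite component of degree $t$ enters the left side above with weight $t(t-1)\cdots(t-r+1)$. Hence $\E\|\Phi-S\|_F^2\le n_0k^{r/50-r/20+o(1)}$. As $r$ is arbitrary, this is smaller than every inverse power of $k$.

\emph{Step 2: the planted law.}
Put $Q'=\sum_{T_0<t\le3t_1}\Lambda_t[\Psi\Psi^\top]$. The polynomial $\|S\Psi\|^2$ has degree at most $3t_1$ in $G$ for large $k$. By \eqref{eq:calibration},
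\begin{equation}\label{eq:planted}
\E\tr\big(S(Q+Q')S\big)=\E_{\rm pl}\|S\Psi\|^2\ge0 .
\end{equation}
We have $\E\|S\|_F^2\le n_0$. Hypercontractivity with exponent $2+1/t_1$, followed by H\"older's inequality, gives for every random variable $V$
\[
\E\big[\|S\|_F^2|V|\big]\le3n_0\|V\|_{2t_1+1}.
\]
The entries of $Q$ and $Q'$ are sums of products of $2D+1$ moments. By \eqref{eq:tail} and H\"older's inequality, their norms in $L^{4t_1+2}$ are $O(1)$ and $O(k^{-T_0/20})$ respectively. Therefore
\[
|\E\tr(SQ'S)|\le Cn_0^3k^{-T_0/20},\qquad\E\big[\|S\|_F^2\|Q\|^2\big]\le Cn_0^3 .
\]
By the second bound, Step~1 and Cauchy--Schwarz, $\E\tr(SQS)-\E\tr(\Phi Q\Phi)$ is smaller in absolute value than every inverse power of $k$. Combining \eqref{eq:witness} and \eqref{eq:planted} yields
\[
\Pr[\lambda_{\min}(Q)\le-k^{-1/100}]\le Ck^{1/100+3(D+1)-T_0/20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
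Define $\Lambda[p]=\Lambda^0\big[\E[p(\cc')\mid\cc]\big]$. Item (a) follows from \eqref{eq:calibration} and \eqref{eq:tail}, and $\Lambda[1]=\mathcal Z$.

For positivity, work on the event of Lemma~\ref{lem:psd} with $|\mathcal Z-1|\le k^{-1/10}$. By \eqref{eq:appell}, every multilinear $q$ of degree at most $D$ satisfies
\begin{equation}\label{eq:almost}
\pE q^2\ge(\pE q)^2-2k^{-1/100}\sum_{\emptyset\ne J\subset[k]}(\pE\partial_Jq)^2 .
\end{equation}
Let $p$ be multilinear of degree at most $D$, let $\rho=1-2/\log k$, and put $p_I(\cc)=(\partial_Ip)(\rho\cc)$ for $I\subset[k]$. Given $\cc$, the $c_i'$ are independent, with mean $\rho c_i$ and variance $1-\rho^2$. Hence
\[
\E[p(\cc')^2\mid\cc]=\sum_{|I|\le D}(1-\rho^2)^{|I|}p_I(\cc)^2 .
\]
Moreover $\partial_Jp_I$ equals $\rho^{|J|}p_{I\cup J}$ if $I\cap J=\emptyset$, and it vanishes otherwise. Applying \eqref{eq:almost} to each $p_I$ gives
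\[
\frac{\Lambda[p^2]}{\mathcal Z}\ge\Big((1-\rho^2)^D-2^{D+1}k^{-1/100}\Big)\sum_I(\pE p_I)^2\ge0
\]
for large $k$.
\end{proof}

\section{Applications}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Combine $\Asos\le\Ars$ with part~1 of Theorem~\ref{thm:main} and the last claim of Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By convexity, $2(\bar f(x,\sqrt v)-f(x))/v$ decreases to a limit $c_*$ as $v\downarrow0$. We claim that $c_*\le\curv_f(x)$. If $c_*>-\infty$, the function $F(t)=f(x+t)-f(x)-c_*t^2/2$ has non-negative mean under every centered two-point law. This says that $F(t)/t\le F(t')/t'$ for $t<0<t'$. So $F$ has a supporting line at $0$, which proves the claim.

For small $v$, the conditional means $(W,Z)$ with standard deviations $(\sqrt vA,\sqrt vB)$ are admissible. Therefore
\[
\Asos\le\alpha\E\bar\Ls(y;Z,\sqrt vB)+\E\bar\Rs(\tilde w;W,\sqrt vA).
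\]
The right side equals $\Ars$ at $v=0$. By the claim and monotone convergence, its right derivative there is negative.

For the ridge penalty take $A=B=1$. The Tukey and Cauchy losses are differentiable and grow sublinearly. If their global curvature at $z$ is non-negative, the tangent at $z$ lies below the graph. It is then horizontal, which forces $z=y$. So the curvature is at most zero, and it is negative when $z\ne y$. If $\Ars>0$, then $\Pr[Z\ne y]>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
A pair has zero cost exactly when $W=\pm1$ and $Z=s$. For such a pair put $\Delta=1-\tilde w\bar W\in[0,2]$. Then
\[
A^2=\Delta(2-\Delta),\quad B=0,\quad\|\bar Z-ms-\sigma h\|_2^2=\E\Delta^2,\quad\E g\bar W=\E[(-\tilde wg)\Delta],
\]
and $\E(W-\tilde w)^2=2\E\Delta$. The variable $-\tilde wg$ is standard Gaussian. So an admissible pair with zero cost and positive error exists if and only if \eqref{eq:binary} has a non-zero solution.

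Let $\alpha<\alpha_c$, and let $2e_0>0$ be the error of such a pair. Then $\Asos(-t)\le-2te_0$ for $t>0$. By part~1 of Theorem~\ref{thm:main}, w.h.p.\ some $\pE$ has $\pE\A_d-\frac td\pE\|\w-\tilde\w\|^2\le-te_0$. We have $\pE\A_d\ge0$ and $\pE\|\w-\tilde\w\|^2\le2(b+1)d$. Taking $t$ small gives the claim.

Let $\alpha>\alpha_c$. We have $\Asos(t)=0$ for $t\ge0$, and $\Asos(t)\le0$ for all $t$. Suppose that $\Asos(-t)\le-ct$ along a sequence $t\downarrow0$, with $c>0$. Then there are admissible pairs with cost tending to $0$ and error at least $c/2$. Replacing $W$ by its sign and $Z$ by $s$ changes them by $o(1)$ in $L^2$. A weak limit point of $(-\tilde wg,\Delta)$ is then a non-zero solution of \eqref{eq:binary}, a contradiction. So $\Asos'(0)=0$, and part~3 applies.

For the lower bound on $\alpha_c$, take $\Delta=\min(tg_+,2)$ and let $t\downarrow0$. The two constraints tend to $\alpha\le1/2$ and $\alpha\le\alpha_1$, where $\alpha_1=(\E\sqrt{g_+})^2/\E g_+\in(0.42,0.43)$. Thus $\alpha_c\ge\alpha_1$.

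For the upper bound, we may assume that $\E g\Delta\ge0$. Then $\E g\Delta\le\E g_+\Delta\le\|\Delta\|_2/\sqrt2$, so $\alpha_c\le1/2$. Suppose that there are solutions with $\alpha\to1/2$. Then $\|\Delta/\|\Delta\|_2-\sqrt2g_+\|_2\to0$. As $\Delta\le2$ and $g_+$ is unbounded, $\|\Delta\|_2\to0$. Hence $\Delta(2-\Delta)/\|\Delta\|_2-2\sqrt2g_+\to0$ in $L^1$. The second constraint then gives $1/2\le\alpha_1$, which is false.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{VDPGK} M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot, F.~Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003, 2025.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem{Par} P.~A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.} 96, 2003.
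\bibitem{MS} A.~Montanari, B.~Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem{Bos} D.~Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278, 2026.
\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, September 2026.
\bibitem{MZ22} A.~Montanari, K.~Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
\bibitem{MZ26} A.~Montanari, K.~Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{BKW} A.~S. Bandeira, D.~Kunisky, A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
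\bibitem{GJJPR} M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin, G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.
\bibitem{MRX} S.~Mohanty, P.~Raghavendra, J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC}, 2020.
\bibitem{JMR} A.~Javanmard, A.~Montanari, F.~Ricci-Tersenghi. Phase transitions in semidefinite relaxations. \emph{PNAS} 113, 2016.
\bibitem{BRS} B.~Barak, P.~Raghavendra, D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BKS} B.~Barak, P.~K. Kothari, D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.
\bibitem{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.} 48, 2019.
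\bibitem{DKPP} I.~Diakonikolas, S.~Karmalkar, S.~Pang, A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.
\bibitem{HKPRSS} S.~Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem{DT} D.~L. Donoho, J.~Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
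\bibitem{BM} M.~Bayati, A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{JM} A.~Javanmard, A.~Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2, 2013.
\bibitem{FVRS} O.~Y. Feng, R.~Venkataramanan, C.~Rush, R.~J. Samworth. A unifying tutorial on approximate message passing. \emph{Found. Trends Mach. Learn.} 15, 2022.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
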